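\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\sO}{\widetilde{O}}
\newcommand{\sOB}{\widetilde{O}_B}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZI}{\mathbb{Z}[\mathrm{i}]}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dd}{\mathbf{d}}
\DeclareMathOperator{\diag}{diag}

\title{Fast and Accurate Computations with\\ Ill-Conditioned Cauchy-like Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pan and Tsigaridas solve an $n\times n$ Cauchy linear system within a Boolean cost bound that is quadratic in $n$. We obtain bounds that are nearly linear in $n$ and hold for Cauchy-like matrices with a generator of any length $r\le n$. The knots are distinct, the generator vectors are nonzero, the input consists of $\tau$-bit Gaussian integers, and the output is in floating point. Suppose that the matrix is known to stay nonsingular under relative perturbations of size $\delta$ of its generator vectors. Then a Monte Carlo algorithm computes every generator vector of the inverse with relative error $2^{-\ell}$ in $\sO(r^{\omega-1}n(\ell+\tau+\lg\frac1\delta))$ bit operations, where $\omega$ is a feasible exponent of matrix multiplication. The condition number does not enter, and it can be exponential in $n/r$ while $1/\delta$ is polynomial. Without any hypothesis on $\delta$, a Monte Carlo algorithm of cost $\sO(r^{\omega-1}n(\ell+\tau))$ perturbs the generator and the right-hand side by a relative amount $2^{-\ell}$ and finds every component of the perturbed solution with relative error $2^{-\ell}$. For Cauchy matrices $\delta=1/2$ is always admissible, the first algorithm is deterministic, and the bound of Pan and Tsigaridas follows as a worst case.
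\end{abstract}

\section{Introduction}

\begin{table}[ht]
\caption{Two classes of structured matrices}\label{tab}
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{c|c}
Cauchy matrices & Cauchy-like matrices\\ \hline
$\Bigl(\frac{1}{s_i-t_j}\Bigr)_{i,j=1}^n$ &
$C(G,H)=\Bigl(\frac{g_ih_j}{s_i-t_j}\Bigr)_{i,j=1}^n$, \quad $g_i\in\CC^{1\times r}$, $h_j\in\CC^{r\times1}$
\end{tabular}
\end{center}
\end{table}

Table~\ref{tab} shows the matrices studied in this paper. The $2n$ \emph{knots} $s_i,t_j$ are pairwise distinct. The rows $g_i$ of $G$ and the columns $h_j$ of $H$ are nonzero and form a \emph{generator} of length $r\le n$. The Loewner and Pick matrices of rational interpolation have $r=2$. In the arithmetic model these classes are well understood:
\begin{itemize}
\item The matrix $C=C(G,H)$ satisfies $SC-CT=GH$ for $S=\diag(s_i)$ and $T=\diag(t_j)$.
\item Its inverse is again Cauchy-like, with the generator $X=C^{-1}G$, $Y=HC^{-1}$.
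\item A system $C\mathbf v=\mathbf b$ can be solved in $\sO(r^{\omega-1}n)$ field operations \cite{BJMS,KN}.
\end{itemize}
Less is known about the Boolean cost, because these matrices are often exponentially ill-conditioned.

Our starting point is the main theorem of Pan and Tsigaridas \cite[Section~7.3]{PT}, which extends the work of Kirrinnis \cite{Kir}. If $|s_i|\le2^{\tau_1}$, $|t_j|\le2^{\tau_2}$ and $|b_i|\le2^{\tau_3}$, they solve a Cauchy system within $2^{-\ell}$ in
\begin{equation}\label{eq:PT}
\sOB\Bigl(n\ell+n^2(\tau_1+\tau_2)+n\tau_3-n\lg\prod_j\Delta_j(\mathbf s)-n\lg\prod_j\Delta_j(\mathbf t)-n\lg\Delta(\mathbf s,\mathbf t)\Bigr).
\end{equation}
Here $\Delta_j$ is the distance from the $j$th knot to the other knots of its family, and $\Delta(\mathbf s,\mathbf t)$ is the distance between the two families. For multipoint polynomial evaluation the analogous quadratic term has since been removed by Moroz \cite{Mor}; see also \cite{IM}. For Cauchy matrices, Pan \cite{Pan} uses the multipole method \cite{GR} to obtain normwise approximations in nearly linear arithmetic time. Peng and Vempala \cite{PV} analyze a superfast block Hankel solver in finite precision. For an accurate solution such methods need a precision that grows with the logarithm of the condition number, which can be of order $n/r$ or more. Accuracy independent of the condition number has been achieved with $O(n^2)$ operations for totally positive Cauchy matrices \cite{BKO}, and through rank-revealing decompositions, at a cost at least quadratic, for general Cauchy matrices \cite{DM}.

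We replace the condition number by a structured quantity. Call $(G',H')$ an \emph{$\eta$-perturbation} of $(G,H)$ if $\|g_i'-g_i\|\le\eta\|g_i\|$ and $\|h_j'-h_j\|\le\eta\|h_j\|$ for all $i,j$. For $0<\delta\le1/2$, call the generator \emph{$\delta$-regular} if all its $\delta$-perturbations define nonsingular matrices. Every generator of length one is $\frac12$-regular. For inputs made of $\tau$-bit Gaussian integers we prove the following results in Section~\ref{sec:solve}.
\begin{itemize}
\item Given $\delta$ and a $\delta$-regular generator, we compute every row of $X$ and every column of $Y$ with relative error $2^{-\ell}$ in $\sOB(r^{\omega-1}n(\ell+\tau+\lg\frac1\delta))$. The algorithm is Monte Carlo for $r\ge2$. For $r=1$ it is deterministic and solves $C\mathbf v=\mathbf b$ with componentwise error $2^{-\ell}|C^{-1}||\mathbf b|$ in $\sOB(n(\ell+\tau))$ (Theorem~\ref{thm:forward}).
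\item For any generator, a Monte Carlo algorithm of cost $\sOB(r^{\omega-1}n(\ell+\tau))$ outputs a $2^{-\ell}$-perturbation of the system and every component of its solution with relative error $2^{-\ell}$ (Theorem~\ref{thm:mixed}). For bounded $r$ this cost is the size of the input and the output, up to logarithmic factors.
\item In the setting of \cite{PT}, with approximate input and absolute error, we obtain a bound that never exceeds \eqref{eq:PT} and can be smaller by a factor $n$, up to logarithmic factors (Corollary~\ref{cor:abs}).
\end{itemize}
We know of no earlier solver for $r\ge2$ that reaches such accuracy at a Boolean cost nearly linear in $n$ and independent of the condition number.

The case $r=1$ (Section~\ref{sec:sums}) serves as a tool and combines known ideas: the explicit inverse, multipole expansions, ring separators as in \cite{AH}, and Moroz's reduction to polynomials whose degree is close to the precision. For $r\ge2$ there is no such product formula for the inverse. We use the divide and conquer scheme of \cite{Morf,BA}, in the rational form of \cite{OP}, which computes an $r\times r$ rational function $\Theta(z)$. The values of $\Theta$ range over exponentially many orders of magnitude. Our main observation is that for a regular generator this growth is carried by a scalar: away from the knots the matrix $\Theta(z)$ is well-conditioned, even when $C$ is not (Theorem~\ref{thm:flat}). We divide the scalar out in Section~\ref{sec:regular}, after which the recursion runs in low precision (Section~\ref{sec:inv}).

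\paragraph{Notation.}
$\sOB$ denotes bit complexity up to factors polylogarithmic in the parameters, and $\lg=\log_2$. We assume $n\ge2$ and $\ell,\tau\ge1$. We fix $2<\omega\le3$ such that $r\times r$ matrices with $p$-bit integer entries can be multiplied in $\sOB(r^\omega p)$. Any $\omega$ above the exponent of matrix multiplication qualifies. Norms are Euclidean or spectral, and $|\cdot|$ acts entrywise. Relative errors of vectors are measured in norm. Numbers known with a relative error are stored in floating point; their exponents have logarithmic length and do not affect the bounds. Randomized algorithms draw uniform random integers.

A \emph{dyadic square} is a set $2^{-k}([a,a+1)+\mathrm i[b,b+1))$ with integers $a,b,k$. The \emph{Z-order} sorts the points of the unit square by interleaving the bits of their coordinates, so that the points of any dyadic square are consecutive. We write $p_s=\prod_i(z-s_i)$ and $p_t=\prod_j(z-t_j)$. The rows of $X$ are $x_j$ and the columns of $Y$ are $y_i$.

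\section{Preliminaries}

\subsection{Approximate polynomial and matrix arithmetic}

\begin{fact}[\cite{Sch,Kir,KS,PT,Bre}]\label{fact}
Let $f,g\in\CC[z]$ have degree at most $d$ and coefficients of modulus at most $2^p$. Each of the following can be computed within $2^{-p}$ in $\sOB(d(d+p))$, from $\sO(d+p)$ bits of each input number:
the product $fg$; the values of $f$ at $d$ points of the closed unit disc; and the first $d$ Taylor coefficients of $f/g$, if $g(0)=1$ and $g$ has no zero in the open unit disc. Moreover, $e^w$ for $|w|\le2^p$ can be computed with relative error $2^{-p}$ in $\sOB(p)$.
\end{fact}

The next lemma is the logarithmic stability of recursive inversion \cite{DDH}. We recall the argument.

\begin{lemma}\label{lem:dense}
An $r\times r$ matrix $A$ with $\|A\|,\|A^{-1}\|\le2^p$ can be inverted within $2^{-p}$ in $\sOB(r^\omega p)$.
\end{lemma}
\begin{proof}
It suffices to invert $A^*A$. Apply the $2\times2$ block formula recursively and keep the computed Schur complements Hermitian. The eigenvalues of a leading block and of a Schur complement of a positive definite matrix lie between the extreme eigenvalues of that matrix. So while all errors are below $2^{-2p-1}/r$, every matrix to be inverted has its spectrum in $[2^{-2p-1},2^{2p+1}]$. Measure the error of a call against the exact inverse of its actual argument. It is at most $(2^pr)^{O(1)}$ times the largest of the rounding unit and the errors of its two subcalls. Hence $O((p+\lg r)\lg 2r)$ bits suffice.
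\end{proof}

\subsection{Cauchy-like matrices and rational matrix functions}

Let $C$ be nonsingular. From $SC-CT=GH$ we get $C^{-1}S-TC^{-1}=XY$, that is,
\begin{equation}\label{eq:inv}
(C^{-1})_{ji}=\frac{x_jy_i}{s_i-t_j}.
\end{equation}
The $j$th component of $\mathbf v=C^{-1}\mathbf b$ is therefore bounded by
\begin{equation}\label{eq:vbar}
\bar v_j=\sum_i\frac{\|x_j\|\,\|y_i\|\,|b_i|}{|s_i-t_j|},
\end{equation}
and $\bar v_j=(|C^{-1}||\mathbf b|)_j$ if $r=1$. The \emph{transfer function} of the generator is
\[
\Theta(z)=I-H(z-T)^{-1}X=I-\sum_j\frac{h_jx_j}{z-t_j}.
\]
The following properties are classical \cite{BGR,OP}.

\begin{lemma}\label{lem:theta}
\begin{enumerate}
\item[(a)] We have $\Theta(z)^{-1}=I+Y(z-S)^{-1}G$, $\det\Theta=p_s/p_t$, and
\begin{equation}\label{eq:two}
\Theta(z)\Theta(w)^{-1}=I+(z-w)H(z-T)^{-1}C^{-1}(w-S)^{-1}G.
\end{equation}
\item[(b)] We have $g_i\Theta(s_i)=0$ and $\Theta^{-1}(t_j)h_j=0$. The first family of equations determines $\Theta$ among the functions $I-\sum_jh_j\xi_j/(z-t_j)$ with rows $\xi_j$. In particular, $\Theta$ does not change when the $g_i,h_j$ are multiplied by nonzero scalars.
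\item[(c)] Let a leading principal submatrix of $C$ be nonsingular, with transfer function $\Theta_1$. Its Schur complement is Cauchy-like on the remaining knots, with the generator $g_i\Theta_1(s_i)$, $\Theta_1(t_j)^{-1}h_j$. If $\Theta_2$ is the transfer function of this generator, then $\Theta=\Theta_1\Theta_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Expand $\Theta(z)(I+Y(w-S)^{-1}G)$ and substitute
$XY=(z-T)C^{-1}-C^{-1}(w-S)-(z-w)C^{-1}$.
The result is the right-hand side of \eqref{eq:two}, and the case $w=z$ identifies the inverse. Since $XH=C^{-1}SC-T$, we have $\det\Theta(z)=\det(z-T-XH)/p_t(z)=p_s(z)/p_t(z)$.

(b) The two families of equations say that $CX=G$ and $YC=H$.

(c) Apply \eqref{eq:two} to the submatrix, with $z=s_i$ and $w=t_j$. This shows that the $(i,j)$ entry of the Schur complement is $g_i\Theta_1(s_i)\Theta_1(t_j)^{-1}h_j/(s_i-t_j)$. The product $\Theta_1\Theta_2$ equals $I$ at infinity, has simple poles at the $t_j$ with residues of the form $-h_j\xi_j$, and is annihilated by $g_i$ at $s_i$ for every $i$. By (b) it equals $\Theta$.
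\end{proof}

For $r=1$ the lemma gives $\Theta=p_s/p_t$, and taking residues yields the familiar formulas
\begin{equation}\label{eq:r1}
h_jx_j=-p_s(t_j)/p_t'(t_j),\qquad y_ig_i=p_t(s_i)/p_s'(s_i).
\end{equation}

\section{Multipoint evaluation of Cauchy sums and products}\label{sec:sums}

\begin{lemma}[Sums and products]\label{lem:sums}
Let $A$ and $Z$ be sets of at most $N$ points of the grid $2^{-L}\ZI$ in the unit square, and let $|c_a|\le1$ for $a\in A$. In $\sOB(N(p+L))$ we can compute deterministically, for all $z\in Z$, the sum $\sum_{a\in A\setminus\{z\}}c_a/(z-a)$ within $2^{-p}$ and the product $\prod_{a\in A\setminus\{z\}}(z-a)$ with relative error $2^{-p}$.
\end{lemma}
\begin{proof}
Put $k=\lceil\lg2N\rceil$, and let $q$ be a large constant multiple of $p+L+k$.

\emph{1. Separated points.} Let $|u_j|\le1$ and $|c_j|\le2^L$ for $j\le m$, and let $|w_i|\le1-1/(4k)$ for $i\le m'$, where $m,m'\le N$. We evaluate
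\[
f(w)=\sum_j\frac{c_j}{1-u_jw},\qquad g(w)=\prod_j(1-u_jw)
\]
at all $w_i$, with absolute and relative error $2^{-q}$ respectively, in $\sOB((m+m')q)$. At these points the Taylor series of $f$ and $\ln g$ may be truncated after $d$ terms, where $d$ is a constant multiple of $kq$.

If $m\le d$, compute the polynomials $g$ and $fg$ by adding the fractions along a balanced binary tree. All intermediate coefficients are at most $2^{O(d)}$, and $|g(w_i)|\ge(4k)^{-d}$, so $\sO(d)$ bits suffice. Evaluate both polynomials at $m$ points at a time and divide. By Fact~\ref{fact} this costs $\sOB((m+m')d)$.

If $m>d$, split the $u_j$ into $\lceil m/d\rceil$ groups of size at most $d$. Form the fraction of each group as above, expand it to order $d$, and add the expansions. This gives the truncated series of $f$ in $\sOB(md)$. With all $c_j=1$ it gives the power sums of the $u_j$, hence the truncated series of $\ln g$. Evaluate both series at $d$ points at a time and exponentiate the second. The cost is again $\sOB((m+m')d)$.

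\emph{2. Splitting.} Now let $m=|A\cup Z|$. If $m\le200$, compute directly. Otherwise find a smallest dyadic square that contains at least $m/200$ of the points, by scanning them in Z-order. Let $e\ge2^{-L}$ be its side and $o$ its center. The disc $|z-o|<e$ contains this square. The disc $|z-o|<2e$ is covered by $64$ dyadic squares of side $e/2$, so it contains fewer than $m/2$ points. Cut the region between the two discs into $k$ rings of width $e/k$. One ring, $\rho_-\le|z-o|<\rho_+$, contains at most $m/k$ points. Let $\rho$ be its middle radius.

If $|z-o|<\rho$ and $|a-o|\ge\rho_+$, then
\[
z-a=(o-a)(1-uw),\qquad u=\rho_+/(a-o),\quad w=(z-o)/\rho_+.
\]
If $|z-o|\ge\rho$ and $|a-o|<\rho_-$, then
\[
z-a=(z-o)(1-uw),\qquad u=(a-o)/\rho_-,\quad w=\rho_-/(z-o).
\]
In both cases $|u|\le1$, $|w|\le1-1/(4k)$, and the first factor has modulus at least $2^{-L}$. So Step~1 handles all these pairs in $\sOB(mq)$.

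The remaining pairs form two subproblems, one within $|z-o|<\rho_+$ and one within $|z-o|\ge\rho_-$. Each has at most $199m/200$ points, and together they have at most $(1+1/k)m$. The recursion therefore has depth $O(k)$ and $O(N)$ points on every level. Each output combines $O(k)$ partial results.
\end{proof}

\begin{lemma}[Applying the inverse]\label{lem:apply}
Let the knots lie on the grid $2^{-L}\ZI$ in the unit square. From approximations of all $x_j,y_i,b_i$ with relative error $2^{-p-4}$ we can compute every $v_j$ within $2^{-p}\bar v_j$, deterministically and in $\sOB(rn(p+L))$. If $r=1$, these approximations of $x_j$ and $y_i$ can be computed within the same bound.
\end{lemma}
\begin{proof}
By \eqref{eq:inv}, $v_j=x_j\sum_iy_ib_i/(s_i-t_j)$. The input errors change this expression by at most $2^{-p-2}\bar v_j$. Let $B=\max_i\|y_ib_i\|$, so that $\bar v_j\ge\|x_j\|B/2$. Divide the weights by a power of two close to $B$ and apply Lemma~\ref{lem:sums} to each of the $r$ coordinates, with $p+O(\lg n)$ bits. For $r=1$ use \eqref{eq:r1} and the products of Lemma~\ref{lem:sums}.
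\end{proof}

\section{Bounds for regular generators}\label{sec:regular}

\subsection{The condition number of the transfer function}

Every $\delta/3$-perturbation of a $\delta$-regular generator is $\delta/2$-regular, because $\frac\delta3+\frac\delta2(1+\frac\delta3)\le\delta$. The proof below uses the logarithmic derivative of $\Theta$, whose algebraic theory is developed in \cite{KV}.

\begin{theorem}\label{thm:flat}
Let the knots have modulus at most $1$ and let $(G,H)$ be $\delta$-regular. If $|z|\le2$ and $z$ is at distance $d>0$ from the set of knots, then
\[
\|\Theta(z)\|\,\|\Theta(z)^{-1}\|\le\frac{23\,n}{\delta^2d}.
\]
Hence all singular values of $\Theta(z)$ are within this factor of $|p_s(z)/p_t(z)|^{1/r}$.
\end{theorem}
\begin{proof}
\emph{1. The logarithmic derivative.} Let $A=H(z-T)^{-1}C^{-1}(z-S)^{-1}G$, which equals $\Theta'(z)\Theta(z)^{-1}$ by \eqref{eq:two}. Partial fractions give
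\[
A=\sum_i\frac{\gamma_ig_i}{z-s_i}-\sum_j\frac{h_j\gamma_j'}{z-t_j},\qquad
\gamma_i=\sum_j\frac{h_j(C^{-1})_{ji}}{s_i-t_j},\quad
\gamma_j'=\sum_i\frac{(C^{-1})_{ji}\,g_i}{s_i-t_j}.
\]
Replacing $g_i$ by $g_i+u$ multiplies $\det C$ by $1+u\gamma_i$. Regularity therefore forces $\|\gamma_i\|\|g_i\|<1/\delta$, and likewise $\|h_j\|\|\gamma'_j\|<1/\delta$. Thus
\begin{equation}\label{eq:A}
\|A\|\le 2n/(\delta d).
\end{equation}

\emph{2. A deformation of the generator.} Fix an $r\times r$ matrix $M$ with $\|M\|=1$. For complex $|\zeta|\le\delta/3$ put
\[
G_\zeta=G+\zeta\,SGM,\qquad H_\zeta=H-\zeta\,MHT.
\]
This is a $\delta/3$-perturbation, so it is $\delta/2$-regular. The corresponding matrix $A_\zeta$ is holomorphic in $\zeta$, and $\|A_\zeta\|\le4n/(\delta d)$ by \eqref{eq:A}. Write a dot for the derivative at $\zeta=0$. Cauchy's estimate gives $\|\dot A\|\le12n/(\delta^2d)$.

\emph{3. The derivative.} The $(i,j)$ entry of the deformed matrix is $g_i(I+\zeta s_iM)(I-\zeta t_jM)h_j/(s_i-t_j)$. Hence $\dot C=GMH$, and the derivative of $C^{-1}$ is $-XMY$. Write $\Theta=\Theta(z)$, and use $T(z-T)^{-1}=z(z-T)^{-1}-I$ and the same identity for $S$. The factors $H$, $C^{-1}$ and $G$ then contribute to $\dot A$, in this order,
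\[
-zMA+M(\Theta^{-1}-I),\qquad -(I-\Theta)M(\Theta^{-1}-I),\qquad zAM-(I-\Theta)M .
\]
Their sum is
\[
\dot A=\Theta M\Theta^{-1}-M+z(AM-MA).
\]
Since $d\le3$, we obtain
\[
\|\Theta M\Theta^{-1}\|\le\frac{12n}{\delta^2d}+1+\frac{8n}{\delta d}\le\frac{23n}{\delta^2d}.
\]
For a suitable $M$ of rank one the left-hand side equals $\|\Theta\|\|\Theta^{-1}\|$. The last claim holds because the geometric mean of the singular values is $|\det\Theta|^{1/r}$.
\end{proof}

\subsection{Random perturbation of a generator}

Random data are rarely close to an algebraic hypersurface \cite{Dem}, and a random perturbation can replace pivoting \cite{SST}. We need the following elementary form of these principles.

\begin{lemma}\label{lem:tube}
Let $f$ be a nonzero polynomial in $D$ complex variables, of degree at most one in each. Let $a_1,\dots,a_D$ be independent, each uniform in a square of side $\epsilon$. With probability at least $1-8D\rho/\epsilon$, the polynomial has no zero $a'$ with $\max_k|a_k'-a_k|\le\rho$.
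\end{lemma}
\begin{proof}
Comparison with a disc of the same area centered at $c$ gives $\mathbb E|a_k-c|^{-1}\le2\sqrt\pi/\epsilon<4/\epsilon$ for all $c\in\CC$. For a set $J$ of variables let $\partial_Jf$ be the mixed derivative. We claim that $\mathbb E|\partial_Jf(a)/f(a)|\le(4/\epsilon)^{|J|}$. Assume $\partial_Jf\ne0$ and take $k\in J$. Almost surely $f(a)=\partial_kf(a)\,(a_k-c)$, and none of $c$, $\partial_kf(a)$, $\partial_Jf(a)$ depends on $a_k$. Integrate over $a_k$ first, and then apply induction to $\partial_kf$ and $J\setminus\{k\}$.

We may assume $4D\rho\le\epsilon$. Then
\[
\mathbb E\sum_{J\ne\emptyset}\rho^{|J|}\Bigl|\frac{\partial_Jf(a)}{f(a)}\Bigr|\le(1+4\rho/\epsilon)^D-1\le8D\rho/\epsilon .
\]
If the sum is less than $1$, Taylor's formula excludes a zero. Markov's inequality finishes the proof.
\end{proof}

We call a square submatrix $\delta$-regular if the corresponding part of the generator is.

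\begin{corollary}\label{cor:random}
Let all $g_i,h_j$ have norms in $[1/2,1]$, and let $0<\eta\le1/2$. By adding random numbers of $O(\ell+\lg(n/\eta))$ bits to their entries we obtain an $\eta$-perturbation with the following property. With probability at least $1-2^{-\ell-2}$, all leading principal submatrices and all submatrices of order $n-1$ are $\delta'$-regular, where $\lg(1/\delta')=O(\ell+\lg(n/\eta))$.
\end{corollary}
\begin{proof}
There are at most $2n^2$ determinants, in $2nr\le2n^2$ variables. Each has degree at most one in every variable. Each is nonzero, since it becomes a Cauchy determinant when all $g_i$ and $h_j^T$ equal $(1,0,\dots,0)$. Let $\epsilon$ be the power of two in $(\eta/(4n),\eta/(2n)]$, and add to every entry an independent uniform element of the square of side $\epsilon$ centered at $0$. Apply Lemma~\ref{lem:tube} with $\rho=2^{-\ell-7}\epsilon/n^4$ and take a union bound. Generate only as many leading bits of the random numbers as are needed to determine them within $\rho/2$. The resulting vectors have norms in $[1/4,2]$, so $\delta'=\rho/4$ works.
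\end{proof}

\subsection{Removing the scalar factor}\label{sec:scalar}

Theorem~\ref{thm:flat} suggests dividing $\Theta$ by $(p_s/p_t)^{1/r}$. This function is not rational, so we imitate its modulus by stratified sampling of the knots.

Translate and scale the $\tau$-bit knots into $[0,\frac12)+\mathrm i[0,\frac12)$. They then lie on the grid $2^{-L}\ZI$ with $L=\tau+2$. Put $\Delta=2^{-L-\lceil\lg n\rceil-2}$, and let $\PP$ consist of the knots and their translates by $\Delta$. The points of $\PP$ are at least $\Delta$ apart. Let $\Omega$ be the set of all $z$ with $|z|\le2$ at distance at least $\Delta/4$ from $\PP$.

Sort the $s_i$ in Z-order and cut the list into \emph{blocks} of $r$ consecutive knots. The last block may be incomplete. Apply an independent uniform cyclic shift to each complete block. Do the same with the $t_j$, and permute the rows and columns of $C$ accordingly. For a complete block $k$, let $s_{k,c}$ and $t_{k,c}$, $1\le c\le r$, be its knots, and put
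\[
\alpha_k=s_{k,1}+\Delta,\qquad\beta_k=t_{k,1}+\Delta .
\]
Finally, let $\lambda_0=(\ell+\tau+\lg n)\lg n$.

\begin{lemma}[Balanced samples]\label{lem:sample}
With probability at least $1-2^{-\ell-2}$, for all $m\le n/r$, $c\le r$ and $z\in\Omega$, the three numbers
\[
\prod_{k\le m}|z-s_{k,c}|,\qquad\prod_{k\le m}|z-\alpha_k|,\qquad\prod_{i\le mr}|z-s_i|^{1/r}
\]
agree up to factors $2^{O(\lambda_0)}$, and the same holds for $t$ and $\beta$.
\end{lemma}
\begin{proof}
Fix $m,c,z$. The variables $E_k=\ln|z-s_{k,c}|-\frac1r\sum_{c'}\ln|z-s_{k,c'}|$ are independent and have mean zero. They vanish if $r=1$, so in Steps 1--3 let $r\ge2$. Consider the smallest dyadic square that contains block $k$. Let $e_k$ be its side and $d_k$ its distance from $z$. The block contains two knots that are consecutive in Z-order and lie in different quadrants of this square. Hence one square serves at most three blocks. There are at most $L$ possible sides $e$, and for $x\ge1$ there are $O(x^2)$ blocks with $e_k=e$ and $d_k\le xe$.

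\emph{1. Far blocks, $d_k\ge e_k$.} Here $|E_k|\le2e_k/d_k$. For the $j$th nearest far block of a given side, $(e_k/d_k)^2=O(1/j)$. Thus $\sum(e_k/d_k)^2=O(L\lg n)$. By Hoeffding's inequality, the far terms sum to more than $x$ in modulus with probability at most $2\exp(-x^2/O(L\lg n))$.

\emph{2. Near blocks, $d_k<e_k$.} There are $O(L)$ of them. Let $f_k\ge\Delta/4$ be the distance from $z$ to the nearest knot of block $k$. All its knots are within $3e_k$ of $z$, so $|E_k|\le\ln(3e_k/f_k)$. This is at most a constant plus the number of powers of two $f$ with $f_k\le f<e_k$. Fix such an $f$. A block with $f_k\le f<e_k$ meets one of the nine dyadic squares of side $f$ around $z$ without being contained in it. The knots of a dyadic square are consecutive, so there are at most $18$ such blocks. There are $O(L+\lg n)$ values of $f$, and so the near terms contribute $O(L+\lg n)$.

\emph{3. All points $z$.} The set $\Omega$ has a $\Delta/(8n)$-net of $2^{O(L+\lg n)}$ points, and passing to the nearest net point changes $\sum E_k$ by $O(1)$. Take a union bound over the net, over $m$ and $c$, and over the two families. It suffices to choose $x=O(\sqrt{L\lg n\,(\ell+L+\lg n)})=O(\lambda_0)$. This compares the first and the third number.

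\emph{4. The shift.} At most one knot is closer than $2^{-L-1}$ to $z$, and moving it by $\Delta$ changes its distance from $z$ by a factor at most $5$. For every other knot the factor is within $1\pm1/(2n)$. This compares the second number with the first for $c=1$.
\end{proof}

From now on we assume the conclusion of Lemma~\ref{lem:sample}. Given $\delta$, put $\lambda=\lambda_0+\lg(1/\delta)$. A quantity is \emph{moderate} if its norm is at most $2^{O(\lambda)}$, with an absolute implied constant. A rational function is \emph{tame} if it is moderate on $\Omega$ and has only simple poles, all in $\PP$. Apply Cauchy's formula on the circles of radius $\Delta/4$ around the points of $\PP$. It shows that a tame function has moderate residues, and moderate values and first derivatives at the other points of $\PP$.

Let $J$ be an interval of blocks. We write $i\in J$ or $j\in J$ for the indices of its knots, and $k\in J$ for its complete blocks. If a generator on these knots defines a nonsingular matrix with transfer function $\Theta_J$, put
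\[
\theta_J(z)=\prod_{k\in J}\frac{z-\alpha_k}{z-\beta_k},\qquad\Psi_J=\Theta_J/\theta_J .
\]
The partial fraction decompositions have the form
\begin{equation}\label{eq:record}
\Psi_J=I-\sum_{j\in J}\frac{h_j\hat x_j}{z-t_j}+\sum_{k\in J}\frac{P_k}{z-\alpha_k},\qquad
\Psi_J^{-1}=I+\sum_{i\in J}\frac{\hat y_ig_i}{z-s_i}+\sum_{k\in J}\frac{Q_k}{z-\beta_k},
\end{equation}
where $\hat x_j=x_j/\theta_J(t_j)$ and $\hat y_i=\theta_J(s_i)y_i$. We write $[m]$ for the first $m$ blocks, and we omit $J$ when it consists of all blocks.

\begin{lemma}\label{lem:tame}
Let all $g_i,h_j$ have norms in $[1/4,2]$.
\begin{enumerate}
\item[(a)] If the leading submatrix on $[m]$ is $\delta$-regular, then $\Psi_{[m]}$ and $\Psi_{[m]}^{-1}$ are tame, uniformly over all $\delta/3$-perturbations.
\item[(b)] If $(G,H)$ is $\delta$-regular, then $\|\hat x_j\|$, $\|\hat y_i\|$ and their reciprocals are moderate. An $\eta$-perturbation with $\eta\le\delta/6$ changes each $x_j$ and $y_i$ by a relative amount at most $2^{O(\lambda)}\eta$.
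\end{enumerate}
\end{lemma}
\begin{proof}
(a) Combine Theorem~\ref{thm:flat} with Lemma~\ref{lem:sample}. On $\Omega$, an incomplete block changes $|p_s/p_t|^{1/r}$ by a factor between $\Delta/12$ and $12/\Delta$.

(b) The residues $h_j\hat x_j$ and $\hat y_ig_i$ are moderate by (a). Let $z\to t_j$ in $\Psi\Psi^{-1}h_j=h_j$ and $z\to s_i$ in $g_i\Psi\Psi^{-1}=g_i$. By Lemma~\ref{lem:theta}(b) we obtain
\[
\hat x_j\,(\Psi^{-1})'(t_j)\,h_j=-1,\qquad g_i\,\Psi'(s_i)\,\hat y_i=1 .
\]
The derivatives are moderate, which gives the lower bounds. The vectors $\hat x_j,\hat y_i$ are holomorphic and moderate on the set of $\delta/3$-perturbations. By Cauchy's estimate on complex lines, an $\eta$-perturbation changes them by at most $2^{O(\lambda)}\eta/\delta$. Now use the lower bounds and the fact that $\theta$ does not depend on the generator.
\end{proof}

\section{Approximate inversion of a Cauchy-like matrix}\label{sec:inv}

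\begin{problem}\label{prob:record}
Given an interval $J$ of blocks and data $\dd=(g_i,h_i)_{i\in J}$, compute the \emph{record} $F_J(\dd)$, that is, the list of all $g_i,h_j,\hat x_j,\hat y_i,P_k,Q_k$ in \eqref{eq:record}.
\end{problem}

\noindent\textbf{Algorithm 1: normalized divide and conquer.}

\smallskip\noindent\textsc{Initialization:} If $J$ is a single block, form its matrix, invert it, and return the record. For a complete block, $P_k=(\alpha_k-\beta_k)\Theta_J(\alpha_k)$ and $Q_k=(\beta_k-\alpha_k)\Theta_J(\beta_k)^{-1}$. Otherwise split $J$ into halves $J_1,J_2$.

\smallskip\noindent\textsc{Computation:}
\begin{enumerate}
\item Compute the record of $\Psi_1=\Psi_{J_1}$ recursively from the restriction $\dd_1$ of $\dd$.
\item Compute $\dd_2=\bigl(g_i\Psi_1(s_i),\ \Psi_1^{-1}(t_i)h_i\bigr)_{i\in J_2}$.
\item Compute the record of $\Psi_2=\Psi_{J_2}$ recursively from $\dd_2$.
\item On $J_1$, replace $\hat x_j,\ \hat y_i,\ P_k,\ Q_k$ by
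$\hat x_j\Psi_2(t_j),\ \Psi_2^{-1}(s_i)\hat y_i,\ P_k\Psi_2(\alpha_k),\ \Psi_2^{-1}(\beta_k)Q_k$.
On $J_2$, keep $\hat x_j,\hat y_i$ and replace $P_k,\ Q_k$ by $\Psi_1(\alpha_k)P_k,\ Q_k\Psi_1^{-1}(\beta_k)$.
\end{enumerate}
\noindent\textsc{Output:} The data $\dd$ and the quantities of Step~4.

\medskip
All values of $\Psi_1^{\pm1}$ and $\Psi_2^{\pm1}$ are taken from \eqref{eq:record}. If the matrices that occur are nonsingular, then $\Psi_J=\Psi_1\Psi_2$ by Lemma~\ref{lem:theta}(b,c). Step~4 lists the residues of this product and of its inverse, so the algorithm is correct in exact arithmetic.

\subsection{Boolean complexity estimates}

Entrywise use of Lemma~\ref{lem:sums} in Steps 2 and 4 would give a factor $r^2$ in the final bound. To reach $r^{\omega-1}$ we pack many rows into one matrix function by interpolation, as in the exact algorithms of \cite{BJMS,JNSV}. Lemma~\ref{lem:sample} ensures that this interpolation is well-conditioned.

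\begin{lemma}[Complexity of Steps 2 and 4]\label{lem:eval}
Let $J,J'$ be disjoint intervals of at most $m$ blocks each, let $a$ stand for $s$ or $t$, and let $p\ge\lambda$. Given moderate rows $u_i$, $i\in J'$, and moderate $h_j,\xi_j,P_k$, put
\[
\Phi(z)=\sum_{j\in J}\frac{h_j\xi_j}{z-t_j}+\sum_{k\in J}\frac{P_k}{z-\alpha_k}.
\]
All rows $u_i\Phi(a_i)$, $i\in J'$, and all matrices $\Phi(\alpha_k),\Phi(\beta_k)$, $k\in J'$, can be computed within $2^{-p}$ in $\sOB(r^\omega mp)$. The same holds with $(s,\alpha)$ and $(t,\beta)$ exchanged, and after transposition.
\end{lemma}
\begin{proof}
An incomplete block interacts with each block of the other interval through $O(1)$ products of $r\times r$ matrices and $O(r^2)$ divisions, which we perform directly. So assume that all blocks are complete. Call a function \emph{short} if it equals $\sum_{k\in J}W_k/(z-\alpha_k)$ or $\sum_{k\in J}W_k/(z-\beta_k)$ with moderate $r\times r$ matrices $W_k$. Lemma~\ref{lem:sums} evaluates it at $O(m)$ points of $\PP$ in $\sOB(r^2mp)$.

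\emph{1. Interpolation.} Put $\phi_c=\prod_{k\in J}(z-t_{k,c})/(z-\beta_k)$. By Lemma~\ref{lem:sample}, $\phi_c$ and $1/\phi_c$ are tame, so their residues are moderate. By \eqref{eq:inv} and \eqref{eq:r1}, the Cauchy matrix $(1/(t_{k,c}-\beta_l))_{k,l\in J}$ then has a moderate inverse. Hence $r^2$ applications of Lemma~\ref{lem:apply} to Cauchy matrices give a short function $W$ with poles $\beta_k$ whose $c$th row equals $\xi_{k,c}$ at $t_{k,c}$, for all $k$ and $c$. Here $\xi_{k,c}$ is the row attached to the knot $t_{k,c}$. We call $W$ the \emph{interpolant} of the $\xi_j$. The construction also applies to $(s,\alpha)$ and to $J'$.

\emph{2. Rows times a short function $V$.} Let $U$ be the interpolant of the $u_i$ at the knots $a_i$, $i\in J'$. If $a_i=a_{k,c}$, then $u_iV(a_i)$ is the $c$th row of $(UV)(a_i)$. The poles of $U$ and $V$ are distinct, so $UV$ vanishes at infinity and has at most $2m$ simple poles. We find its residues by evaluating each factor at the poles of the other and performing at most $2m$ matrix products. For each $c$ we then evaluate the $c$th row at the points $a_{k,c}$. This takes $r^2$ calls of Lemma~\ref{lem:sums} on $O(m)$ points.

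\emph{3. The terms of rank one.} Let $K(z)$ have the $c$th column $\sum_{k\in J}h_{k,c}/(z-t_{k,c})$. The residue of $KW$ at $t_{k,c}$ is $h_{k,c}\xi_{k,c}$. Therefore
\[
\sum_{j\in J}\frac{h_j\xi_j}{z-t_j}=V\diag(1/\phi_c)\,W-Z,\qquad
V=K\diag(\phi_c),\quad Z=\sum_{k\in J}\frac{K(\beta_k)W_k}{z-\beta_k}.
\]
The zeros of $\phi_c$ cancel the poles of the $c$th column of $K$. So $V$ is short, with residues $K(\beta_k)\diag(\operatorname{Res}_{\beta_k}\phi_c)$. The function $Z$ and the second sum in $\Phi$ are short too. Lemma~\ref{lem:sums} gives all $K(\beta_k)$, the residues of all $\phi_c$, and the values of all $1/\phi_c$ at the $O(rm)$ evaluation points, in $\sOB(r^2mp)$. Four applications of Step~2 now give the rows $u_i\Phi(a_i)$. The matrices $\Phi(\alpha_k),\Phi(\beta_k)$ need the values of the four short functions and $O(m)$ matrix products.

We have composed a constant number of linear and bilinear maps with moderate coefficients and arguments. Hence $p+O(\lambda)$ bits suffice throughout.
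\end{proof}

\begin{proposition}[Complexity of inversion]\label{prop:inv}
Assume the conclusion of Lemma~\ref{lem:sample}. Let all $g_i,h_j$ have norms in $[1/4,2]$ and entries of $O(\lambda)$ bits, and let the leading submatrix on $[m]$ be $\delta$-regular for every $m$. Then all $x_j,y_i$ can be computed with relative error $2^{-q}$ in $\sOB(r^{\omega-1}n(q+\lambda))$.
\end{proposition}
\begin{proof}
The distance between two lists is the largest distance between corresponding entries.

\emph{1. The exact subproblems.} Let $J=[m']\setminus[m]$. In exact arithmetic the call on $J$ receives
\[
\dd_J^*=\bigl(g_i\Psi_{[m]}(s_i),\ \Psi_{[m]}^{-1}(t_i)h_i\bigr)_{i\in J}
\]
and returns the record of $\Psi_{[m]}^{-1}\Psi_{[m']}$. By Lemma~\ref{lem:tame}(a), the matrices $\Psi_{[m]}^{\pm1}$ are moderate at the knots of $J$. Hence there is a moderate $\Lambda_0$ such that every $\dd$ within $1/\Lambda_0$ of $\dd_J^*$ arises in the same way from a $\delta/3$-perturbation of $(G,H)$ that changes only the vectors in $J$.

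For such $\dd$ the matrix of the subproblem is a scaled Schur complement in a nonsingular matrix, so it is nonsingular. By Lemma~\ref{lem:tame}(a) again, $\Psi_J$ and $\Psi_J^{-1}$ are tame. The norms of the vectors in $\dd$ and their reciprocals are moderate. Thus $F_J$ is holomorphic and moderate on this neighborhood. By Cauchy's estimate it has a moderate Lipschitz constant on the neighborhood of half the radius.

Steps 2 and 4 of Algorithm~1 are polynomial maps of degree at most three in the data and the records, with moderate coefficients. So we can fix a moderate $\Lambda\ge4$ with two properties, for all $J$. First, $F_J$ is defined and $\Lambda$-Lipschitz within distance $1/\Lambda$ of $\dd_J^*$. Second, Steps 2 and 4 are $\Lambda$-Lipschitz within distance $2$ of their arguments in the exact run.

\emph{2. Propagation of errors.} Let $\nu_0=\lceil\lg n\rceil$, and choose $p\ge\lambda$ with $2^{-p}\le\Lambda^{-7\nu_0-1}$. Perform the initialization and Steps 2 and 4 within $2^{-p}$. For $\nu\le\nu_0$ put
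\[
\rho_\nu=\Lambda^{-3\nu-1},\qquad\epsilon_\nu=2^{-p}\Lambda^{4\nu}.
\]
We claim that a call of height at most $\nu$, whose actual input $\dd$ is within $\rho_\nu$ of $\dd_J^*$, returns $F_J(\dd)$ within $\epsilon_\nu$.

This is clear for single blocks. In general, the first subcall returns $F_{J_1}(\dd_1)$ within $\epsilon_{\nu-1}$ by induction. Let $\dd_2$ be the exact result of Step~2 for the input $\dd$. It is within $\Lambda^2\rho_\nu$ of $\dd^*_{J_2}$, and its computed value is within $2\Lambda\epsilon_{\nu-1}$ of $\dd_2$. Our choice of $p$ gives
\[
\Lambda^2\rho_\nu+2\Lambda\epsilon_{\nu-1}\le\Lambda^{-3\nu+1}+2\Lambda^{-3\nu-4}\le\rho_{\nu-1}.
\]
So induction applies to the second subcall, which returns $F_{J_2}(\dd_2)$ within $\epsilon_{\nu-1}+2\Lambda^2\epsilon_{\nu-1}\le3\Lambda^2\epsilon_{\nu-1}$. After Step~4 the error is at most $3\Lambda^3\epsilon_{\nu-1}+2^{-p}\le\epsilon_\nu$, as claimed.

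\emph{3. Precision and cost.} By Lemma~\ref{lem:tame}(b), some $p=q+O(\lambda\lg n)$ gives all $\hat x_j,\hat y_i$ with relative error $2^{-q-2}$. We recover $x_j=\theta(t_j)\hat x_j$ and $y_i=\hat y_i/\theta(s_i)$ in floating point, using the products of Lemma~\ref{lem:sums}.

For a single block $J$, the function $\theta_J$ has at most one factor. By part~1 of this proof and \eqref{eq:inv}, the matrix of the block and its inverse are moderate. So the initialization costs $\sOB(r^\omega p)$ by Lemma~\ref{lem:dense}. There are at most $2n/r$ blocks. By Lemma~\ref{lem:eval}, each of the $O(\lg n)$ levels of the recursion costs $\sOB(r^{\omega-1}np)$.
\end{proof}

\section{Solution of a Cauchy-like linear system of equations}\label{sec:solve}

\begin{problem}[Cauchy-like linear system]\label{prob:sys}
We are given $2n$ distinct knots, a generator of length $r\le n$ with nonzero $g_i,h_j$, and a vector $\mathbf b$. All these numbers are Gaussian integers whose real and imaginary parts are less than $2^\tau$ in absolute value. Solve $C(G,H)\mathbf v=\mathbf b$.
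\end{problem}

Fixed point input reduces to this case by scaling. The guarantees below are invariant under translating and scaling the knots, under scaling $h_j$, and under scaling $g_i$ together with $b_i$. In the proofs we therefore normalize the knots as in Section~\ref{sec:scalar}, and use powers of two to bring the norms of all $g_i,h_j$ into $[1/2,1]$. A run with unlucky random choices is stopped when it exceeds the time bound.

\subsection{Regular generators}

\begin{theorem}\label{thm:forward}
In Problem~\ref{prob:sys}, suppose we are given $\delta$ such that $(G,H)$ is $\delta$-regular. A Monte Carlo algorithm of cost
\[
\sOB\bigl(r^{\omega-1}n\,(\ell+\tau+\lg(1/\delta))\bigr)
\]
outputs floating point approximations that, with probability at least $1-2^{-\ell}$, satisfy
\[
\|\tilde x_j-x_j\|\le2^{-\ell}\|x_j\|,\qquad\|\tilde y_i-y_i\|\le2^{-\ell}\|y_i\|,\qquad|\tilde v_j-v_j|\le2^{-\ell}\bar v_j
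\]
for all $i,j$, with $\bar v_j$ as in \eqref{eq:vbar}. If $r=1$, the algorithm is deterministic, needs no $\delta$, costs $\sOB(n(\ell+\tau))$, and gives $|\tilde{\mathbf v}-\mathbf v|\le2^{-\ell}|C^{-1}||\mathbf b|$.
\end{theorem}
\begin{proof}
The case $r=1$ is Lemma~\ref{lem:apply}. In general we proceed in four steps.
\begin{enumerate}
\item Order the knots as in Section~\ref{sec:scalar}. The conclusion of Lemma~\ref{lem:sample} fails with probability at most $2^{-\ell-2}$.
\item By Lemma~\ref{lem:tame}(b), choose $\eta$ with $\lg(1/\eta)=O(\lambda)$ so that $\eta$-perturbations change every $x_j,y_i$ by a relative amount at most $2^{-\ell-6}$. Draw the $\eta$-perturbation of Corollary~\ref{cor:random}. Except with probability $2^{-\ell-2}$, its leading submatrices are $\delta'$-regular with $\lg(1/\delta')=O(\lambda)$.
\item Apply Proposition~\ref{prop:inv} to the perturbed generator, with $\delta'$ in place of $\delta$ and $q=\ell+6$. The results approximate the original $x_j,y_i$ with relative error $2^{-\ell-4}$.
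\item Compute $\tilde{\mathbf v}$ by Lemma~\ref{lem:apply}.
\end{enumerate}
The cost is $\sOB(r^{\omega-1}n\lambda)$, and $\lambda=(\ell+\tau+\lg n)\lg n+\lg(1/\delta)$.
\end{proof}

\begin{remark}[Regularity and conditioning]\label{rem:cond}
Let $\kappa=\|C\|\|C^{-1}\|$. An $\eta$-perturbation with $\eta\le1$ changes $C$ by at most $\eta\,2^{O(\tau+\lg n)}$, and $\|C\|\ge2^{-\tau-2}$. So some $\delta$ with $\lg(1/\delta)=\lg\kappa+O(\tau+\lg n)$ is always admissible.

The gain over $\lg\kappa$ can be large. Suppose that $2\max|s_i|\le\min|t_j|$, as for $s_i=i$ and $t_j=2n+j$. We argue as in \cite{BT}. The matrix $C-S^kCT^{-k}$ has rank at most $rk$, and $\|S^kCT^{-k}\|\le2^{-k}\|C\|$. Hence $\kappa\ge2^{\lfloor(n-1)/r\rfloor}$ for \emph{every} generator, and so also after every diagonal scaling. In particular, for $\ell\le\lfloor(n-1)/r\rfloor$ a normwise relative perturbation of size $2^{-\ell}$ can make $C$ singular. Yet Corollary~\ref{cor:random} produces $n^{-O(1)}$-regular generators of $O(\lg n)$ bits on the same knots.
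\end{remark}

\subsection{Arbitrary generators}

\begin{theorem}\label{thm:mixed}
For every instance of Problem~\ref{prob:sys}, singular or not, a Monte Carlo algorithm of cost
\[
\sOB\bigl(r^{\omega-1}n\,(\ell+\tau)\bigr)
\]
outputs a $2^{-\ell}$-perturbation $(G',H')$, a vector $\mathbf b'$ with $|\mathbf b'-\mathbf b|\le2^{-\ell}|\mathbf b|$, and a floating point vector $\tilde{\mathbf v}$. With probability at least $1-2^{-\ell}$, the matrix $C'=C(G',H')$ is nonsingular and the solution of $C'\mathbf v'=\mathbf b'$ satisfies
\[
|\tilde v_j-v_j'|\le2^{-\ell}|v_j'|\qquad\text{for all }j .
\]
\end{theorem}
\begin{proof}
\emph{1. Perturbation of the generator.} Order the knots as in Section~\ref{sec:scalar} and apply Corollary~\ref{cor:random} with $\eta=2^{-\ell}$. The two steps fail with probability at most $2^{-\ell-1}$ in total. Take $\delta=\delta'$, so that $\lambda=O(\lambda_0)$. In the rest of the proof $C,g_i,h_j,x_j,y_i$ refer to the perturbed generator.

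\emph{2. No cancellation in the entries of the inverse.} Fix $i,j$. Let $\Theta_0$ be the transfer function of the $\delta$-regular submatrix without row $i$ and column $j$, and put $\Psi_0=\Theta_0/\theta$. We have $\det\Theta_0=\det\Theta\cdot(z-t_j)/(z-s_i)$. So $\Psi_0$ and $\Psi_0^{-1}$ are tame, as in Lemma~\ref{lem:tame}(a). The Schur complement of this submatrix is the number $1/(C^{-1})_{ji}$. By Lemma~\ref{lem:theta}(c) and \eqref{eq:inv},
\[
(\hat x_j\hat y_i)\cdot g_i\Psi_0(s_i)\Psi_0^{-1}(t_j)h_j=(s_i-t_j)^2,
\]
where the factors $\theta(s_i)$ and $\theta(t_j)$ have cancelled. Thus $1/|\hat x_j\hat y_i|$ is moderate. With Lemma~\ref{lem:tame}(b) we obtain
\begin{equation}\label{eq:nocancel}
\|x_j\|\,\|y_i\|\le2^{O(\lambda)}|x_jy_i| .
\end{equation}

\emph{3. No cancellation in the solution.} We may assume $\mathbf b\ne0$. Let $N=2^{\ell+\lceil\lg n\rceil+1}$ and $b_i'=b_i(1+2^{-\ell}\nu_i/N)$, with independent $\nu_i$ uniform in $\{0,\dots,N-1\}$. Put $B_j=\max_i|(C^{-1})_{ji}b_i|$. Fix $j$ and an index $i$ that attains this maximum, and condition on the other random integers. The $N$ possible values of $v_j'$ are at least $2^{-\ell}B_j/N$ apart. So at most one of them has modulus below $2^{-\ell-1}B_j/N$. Except with probability $n/N\le2^{-\ell-1}$, we therefore have $|v_j'|\ge2^{-\ell-1}B_j/N$ for all $j$. By \eqref{eq:nocancel}, the quantity \eqref{eq:vbar} for the perturbed system then satisfies
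\[
\bar v_j'\le2^{O(\lambda)}B_j\le2^{O(\lambda)}|v_j'| .
\]

\emph{4. Computation.} Apply Proposition~\ref{prop:inv} and Lemma~\ref{lem:apply} with $\ell+O(\lambda)$ bits of relative accuracy. The error in the $j$th component is at most $2^{-\ell}|v_j'|$, and the cost is $\sOB(r^{\omega-1}n\lambda_0)$.
\end{proof}

\subsection{Cauchy systems with approximate input}

We finish with the setting of \cite{PT}, where the data are arbitrary complex numbers known to a finite precision and the error is absolute.

\begin{corollary}\label{cor:abs}
Let $C$ be a Cauchy matrix. Suppose that the knots and the $b_i$ have modulus at most $2^\tau$, that the knots are at least $2^{-\tau}$ apart, and that we are given $\gamma\ge0$ with $\|C^{-1}\|_\infty\le2^\gamma$. From approximations of the input within $2^{-p}$, where $p=\ell+\gamma+O(\tau+\lg n)$, we can compute $C^{-1}\mathbf b$ within $2^{-\ell}$, deterministically and in $\sOB(n(\ell+\tau+\gamma))$.
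\end{corollary}
\begin{proof}
By \eqref{eq:inv} and \eqref{eq:r1}, every entry of $C^{-1}$ is, up to sign, a product of $4n-1$ differences of knots and reciprocals of such differences. Rounding the input changes it by a relative amount $O(n2^{\tau-p})$. The solution therefore changes by $O(n2^{2\tau+\gamma-p})$. Scale the rounded data to integers, and apply Theorem~\ref{thm:forward} with $r=1$ and with $\ell+\gamma+\tau+O(\lg n)$ in place of $\ell$.
\end{proof}

\begin{remark}[Comparison with \eqref{eq:PT}]
Let $\tau_1,\tau_2,\tau_3\ge1$. We have $|p_t'(t_j)|\ge\prod_{k\ne j}\Delta_k(\mathbf t)$, and similarly for $\mathbf s$. So by \eqref{eq:r1} we can always choose
\[
\tau+\gamma=O\Bigl(n(\tau_1+\tau_2)+\tau_3+\sum_j\lg^+\frac1{\Delta_j(\mathbf s)}+\sum_j\lg^+\frac1{\Delta_j(\mathbf t)}+\lg^+\frac1{\Delta(\mathbf s,\mathbf t)}\Bigr),
\]
where $\lg^+=\max(0,\lg)$. This recovers \eqref{eq:PT}. On the other hand, let $p_s=z^n-1$, $p_t=z^n+1$ and $|b_i|\le1$. Then $|x_j|=|y_i|=2/n$, and we can take $\tau+\gamma=O(\lg n)$. Our bound is $\sOB(n\ell)$, while \eqref{eq:PT} is $\sOB(n\ell+n^2)$. The term $n\gamma$ reflects the length of a fixed point output. It is absent from Theorems~\ref{thm:forward} and~\ref{thm:mixed}, where the output is in floating point.
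\end{remark}

\end{document}
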